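# The Price of Scaling Symmetry in Polynomial Functional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent neural functional networks (NFNs) make every layer equivariant to neuron scalings or sign flips, in addition to neuron permutations. We ask what this constraint costs when the target has all of these symmetries. We study NFNs made of equivariant polynomial layers of bounded degree, with arbitrary hidden representations, acting on multilayer perceptrons of large hidden width $n$.

If the target is a polynomial of degree less than $n$, every permutation equivariant NFN that computes it with memory $s\le 2^{\sqrt n}$ can be converted into a scaling or sign equivariant NFN of the same depth and memory $s^{O(1)}$. For positive scalings, this degree bound is optimal up to a constant factor. An explicit invariant of degree $20n$ is computed with memory $O(n^2)$ by permutation equivariant layers, but its exact computation by scaling equivariant layers needs memory $2^{\Omega(n)}$.

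Finally, we construct an invariant of degree $O(n^2)$ that has a permutation equivariant NFN of polynomial size. With either additional symmetry, even computing its sign on all weights needs memory $2^{\Omega(n)}$, at any depth. This last bound also allows arbitrary pointwise activations on features that the group permutes up to sign.

## 1. Introduction

A neural functional network (NFN) reads the weights of another network in order to predict its properties or to edit it (Navon et al., 2023; Zhou et al., 2023). Its design is guided by the symmetries of those weights. The hidden neurons of a multilayer perceptron (MLP) can always be reordered. They can also be rescaled by positive numbers if the activation is ReLU, and negated if the activation is odd.

The first equivariant NFNs used permutations only. Monomial-NFN (Tran et al., 2024) and ScaleGMN (Kalogeropoulos et al., 2024) impose scalings or sign flips as well. Vo et al. (2025) asked how to have both kinds of symmetry at low memory and running time without losing expressivity, and they proposed the equivariant polynomial layers of MAGEP-NFN.

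Behind that problem is a question that does not depend on a particular architecture.

> Suppose that a target respects permutations and scalings, and that a small permutation equivariant NFN computes it. Is there a small NFN for it in which every layer respects both?

Group averaging does not settle this. A hidden layer of width $n$ has $2^n$ sign flips, and its group of positive scalings is not compact. We show that, for polynomial layers, the answer is yes when the degree of the target is below the width, and no in general.

### 1.1 Contribution

We allow all finite-dimensional hidden representations and all equivariant polynomial layers of bounded degree. Memory is the largest dimension of a layer.

1. **Below degree $n$, the cost is polynomial** (Theorem 3.1). A permutation equivariant network of memory $s\le2^{\sqrt n}$ that computes a symmetric target of degree less than $n$ can be made scaling or sign equivariant. The depth is unchanged and the memory is $s^{O(1)}$.

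2. **At degree $20n$, positive scaling can cost exponentially** (Theorem 3.2). For the exact computation of a normalized determinant, the memory rises from $O(n^2)$ to $2^{\Omega(n)}$.

3. **At degree $O(n^2)$, the gap holds for both symmetries and survives approximation** (Theorem 3.3). We give an invariant polynomial with a permutation equivariant network of polynomial size. It has opposite signs at two weight vectors that no scaling or sign equivariant network of memory $2^{o(n)}$ distinguishes. These networks may apply arbitrary activations to features that the group permutes up to sign.

Thus, for tanh and sine inputs, no choice of hidden representations, bounded-degree layers, activations and depth makes sign equivariant NFNs as efficient as permutation equivariant ones on all sign invariant targets.

### 1.2 Notations

We write $\operatorname{Pf}$ for the Pfaffian. The letter $c$ denotes a positive absolute constant.

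**Organization.** Section 2 defines the model, and Section 3 states the results. Section 4 discusses related work, and Section 5 concludes. The proofs are in the supplement.

## 2. Background: Weight Spaces and Equivariant Networks

Let $\mathcal U$ be the space of weights $W^{(1)},\dots,W^{(L)}$ and biases $b^{(1)},\dots,b^{(L)}$ of an MLP with $L\ge2$ layers, $n_0$ inputs, $n_L$ outputs, and $n$ neurons in each hidden layer.

Let $\pi$ permute each hidden layer, and let $d_u\ne0$ be a number for each hidden neuron $u$. The pair $g=(d,\pi)$ acts by

$$
(gW)_{vu}=\frac{d_v}{d_u}\,W_{\pi^{-1}v,\pi^{-1}u},\qquad (gb)_v=d_v\,b_{\pi^{-1}v}.
$$

Input and output neurons are fixed and have $d_u=1$. We consider three groups:

- the permutation group $H$, where all $d_u=1$;
- the group $G^{\pm}$ for odd activations, where $d_u=\pm1$;
- the group $G^{>0}$ for ReLU, where $d_u>0$.

**Definition 2.1 ($G$-network).** Let $G$ be one of these groups. A *$G$-network* of *layer degree* $r$ and *depth* $T$ is a sequence

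$$
\mathcal U=V_0\to V_1\to\dots\to V_T
$$

of finite-dimensional real representations of $G$ and $G$-equivariant polynomial maps of degree at most $r$. The output space $V_T$ is either $\mathcal U$, or $\mathbb R$ with the trivial action. The *memory* is $\max_{0\le t\le T}\dim V_t$.

The memory is always at least $n$. For fixed $r$, the running time is polynomial in the memory and the depth. A stack of the polynomial layers of Vo et al. (2025) is a $G$-network with $r\le2L$.

**Definition 2.2 (Activation layer).** Suppose that $G$ acts on two copies of $\mathbb R^N$ by signed permutation matrices with the same underlying permutations. An *activation layer* is an equivariant map between them of the form $(v_i)_i\mapsto(\sigma_i(v_i))_i$, where the functions $\sigma_i:\mathbb R\to\mathbb R$ are arbitrary. A *$G$-network with activations* may use such layers as well as polynomial layers of degree at most $r$.

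For $G^\pm$, this includes MAGEP-NFN with odd activations and an MLP readout. For $G^{>0}$, it includes activations on scale invariant features. It does not include a ReLU applied to a feature that scales.

## 3. The Cost of Scaling and Sign Equivariance

### 3.1 Targets of degree below the width

**Theorem 3.1 (Conversion).** Let $G\in\{G^\pm,G^{>0}\}$. Let $f:\mathcal U\to\mathbb R$ be a $G$-invariant polynomial, or let $f:\mathcal U\to\mathcal U$ be a $G$-equivariant polynomial map, of degree less than $n$. Suppose that an $H$-network of layer degree $r$ and memory $s$ computes $f$. Let $k\ge2$ be an integer with

$$
s<\Big(\frac{n}{2rk}\Big)^{k+1}. \tag{1}
$$

Then $f$ is computed by a $G$-network of the same depth and layer degree, with memory at most $sn(2n^2)^k$. In particular, if $n\ge(8r)^6$ and $s\le2^{\sqrt n}$, memory $s^{14}$ suffices.

Only the degree of the target is restricted. The hidden features of the given network may have any degree. The proof rewrites the network as a sequence of tensor contractions, and then discards the terms that scale incorrectly. Below degree $n$, these terms must cancel formally.

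The new features scale by various powers of the $d_u$. The resulting network therefore need not be a MAGEP-NFN.

### 3.2 The threshold is linear for positive scalings

Take $L=5$ and $n_0=n_5=1$, and define

$$
f_{\det}=\det\big(W^{(3)}\big)^4\;\prod_u\Big(\sum_w\big(W^{(2)}_{uw}W^{(1)}_w\big)^4\Big)\;\prod_v\Big(\sum_w\big(W^{(5)}_wW^{(4)}_{wv}\big)^4\Big). \tag{2}
$$

This is the fourth power of the determinant of the middle layer, after its columns and rows are multiplied by their $\ell_4$ path norms.

**Theorem 3.2 (Exact computation).** The polynomial $f_{\det}$ is $G^{>0}$-invariant and has degree $20n$. An $H$-network with quadratic layers, memory $O(n^2)$ and depth $O(n)$ computes it. For large $n$, every $G^{>0}$-network of layer degree $r$ that computes it has memory at least $2^{cn/r}$, whatever its depth.

*Remark.* The gap disappears if each exponent $4$ in (2) is replaced by $2$. Let $D_{\rm in}$ and $D_{\rm out}$ be the diagonal matrices of squared $\ell_2$ path norms. The target is then the determinant of $W^{(3)}D_{\rm in}W^{(3)\top}D_{\rm out}$. The group acts on this matrix by conjugation, so its powers and their traces can be computed equivariantly with memory $O(n^2)$.

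### 3.3 A gap that survives approximation and activations

**Theorem 3.3 (Indistinguishable weights).** Let $L=4$, $n_0=6$ and $n_4=1$, and let $n$ be large. There are an explicit polynomial $f_{\rm Pf}$ of degree $O(n^2)$ and weights $U,U'\in\mathcal U$ with the following properties.

1. The polynomial $f_{\rm Pf}$ is invariant under both $G^\pm$ and $G^{>0}$.
2. An $H$-network with quadratic layers, memory $O(n^5)$ and depth $O(n^2)$ computes $f_{\rm Pf}$.
3. We have $f_{\rm Pf}(U)\,f_{\rm Pf}(U')<0$.
4. For $G\in\{G^\pm,G^{>0}\}$, every scalar-valued $G$-network with activations, of layer degree $r$ and memory less than $2^{cn/r}$, takes the same value at $U$ and $U'$.

Such networks cannot compute the sign of $f_{\rm Pf}$. Their uniform error on any set containing $U$ and $U'$ is at least $\frac12|f_{\rm Pf}(U)-f_{\rm Pf}(U')|$.

The main factor of $f_{\rm Pf}$ is $\operatorname{Pf}(M_0)\operatorname{Pf}(M_1)$, where both matrices are indexed by pairs of neurons. Permutations act on the two matrices in the same way, so an $H$-network can obtain this product from the traces of the powers of $M_0^\top M_1$. Scalings and sign flips act on them differently, which rules out that computation. At $U$ and $U'$, the product detects the parity of a Cai–Fürer–Immerman instance, and this rules out every other small equivariant computation.

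*Remark (Normalization).* For $G^{>0}$, a restriction on the layers is necessary. Suppose that every hidden neuron has a nonzero incoming weight or bias. One can then rescale the neurons, layer by layer, so that each incoming vector has norm one (Neyshabur et al., 2015). This non-polynomial map removes the scalings, and any $H$-network can follow it. It does not remove sign flips.

## 4. Related Work

**Expressivity of neural functional networks.** Dayan et al. (2026) compare the main permutation equivariant architectures and prove universality results. They exclude scale equivariant models. Kalogeropoulos et al. (2024) show that ScaleGMN can simulate forward and backward passes. Vo et al. (2025) find the equivariant layers within a chosen family of polynomial terms. For spectral graph networks, Hordan et al. (2025) prove incompleteness results in the presence of sign ambiguities. Our theorems compare the memory that two groups require for one target, over all hidden representations.

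**Symmetric computation.** The closest earlier separation is due to Dawar and Wilsenach (2020, 2022). The determinant has small circuits that are symmetric under simultaneous row and column permutations, but it needs exponential size under independent even permutations. Our separations keep the permutations fixed and add only diagonal matrices. Landsberg and Ressayre (2017) prove exponential bounds for equivariant determinantal representations, which form a different model. The cost of permutation invariance for networks on sets is studied in *The Cost of Symmetry* (2026).

**Methods.** Dawar, Pago and Seppelt (2025) characterize symmetric circuits by homomorphism polynomials of bounded treewidth; see also Dwivedi et al. (2026). Appendix B follows their idea, for linear representations and with scalings. Puny et al. (2023) describe graph networks by tensor contractions. We also use homogenization (Strassen, 1973), the triangularity argument for homomorphism polynomials (Lovász, 2012), small supports of gates (Anderson and Dawar, 2017), and the movable twist of Cai, Fürer and Immerman (1992).

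## 5. Conclusion

For polynomial NFNs of polynomial memory, adding scaling or sign equivariance has polynomial cost when the target has degree below the hidden width. At larger degrees it can have exponential cost. For exact computation under positive scalings, the change occurs at degree $\Theta(n)$.

For sign flips, we locate the change only between $n$ and $O(n^2)$. Our lower bounds concern worst-case weights and functionals of the weights. They say nothing about typical trained networks, or about targets that depend only on the realized function.

---

# Supplement to "The Price of Scaling Symmetry in Polynomial Functional Networks"

## A. Preliminaries

### A.1 Permutations

For a set $S$ of hidden neurons, let $H_S\le H$ be its pointwise stabilizer. Call a representation of $H$ *$j$-local* if it is spanned by vectors, each fixed by some $H_S$ with $|S|\le j$.

An irreducible representation of $H$ is indexed by one partition of $n$ for each hidden layer. If the $i$-th partition has first part $n-j_i$, call $\sum_i j_i$ its *level*. By the branching rule (Sagan, 2001), it has a nonzero $H_S$-fixed vector exactly when $S$ contains at least $j_i$ neurons of layer $i$ for every $i$. A representation is therefore $j$-local exactly when all its constituents have level at most $j$.

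If all $j_i\le n/2$, the dimension of this irreducible representation is at least

$$
\prod_i\binom{n-j_i}{j_i}. \tag{3}
$$

To see this, count standard tableaux whose first row begins with $1,\dots,j_i$. Any $j_i$ of the remaining numbers can fill the lower rows.

We also use the following consequence of Dixon and Mortimer (1996, Theorem 5.2B).

**Fact A.1.** If $n>8$ and $1\le j\le n/4$, every subgroup of $S_n$ of index less than $\binom nj$ contains the alternating group on some set of more than $n-j$ points.

### A.2 Charges

Put $\Lambda=0$, $\mathbb Z/2$ or $\mathbb Z$ for $G=H$, $G^\pm$ or $G^{>0}$, respectively. Let $\chi$ assign an element of $\Lambda$ to each hidden neuron. A polynomial $a$ on $\mathcal U$ is *pure of charge* $\chi$ if

$$
a(dU)=\prod_u d_u^{\chi(u)}\,a(U)\qquad\text{for all diagonal }d\in G.
$$

Monomials are pure. Distinct characters are linearly independent, so a $G$-stable space of polynomials contains the pure components of each of its elements.

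A set $S$ is a *support* of $a$ if $H_S$ fixes $a$ and all charges occurring in $a$ vanish outside $S$.

### A.3 Expanders

**Fact A.2.** There is $c_0\in(0,1)$ such that, for every large even $h$, some connected cubic bipartite multigraph $Q$ on $h$ vertices has the following property. Deleting any set of at most $c_0h$ vertices leaves a component with more than $h/2$ vertices.

This follows from the existence of cubic bipartite expanders of all even orders (Marcus et al., 2018). If all components were smaller, some union of them would have between $h/5$ and $h/2$ vertices and at most $3c_0h$ boundary edges. For small $c_0$, this contradicts expansion.

Every tree decomposition has a bag whose removal leaves no component with more than half of the vertices. Treewidth is also monotone under minors. Hence every tree decomposition of a graph with a $Q$-minor has a bag of size greater than $c_0h$.

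### A.4 Products from traces

Newton's identities are

$$
e_0=1,\qquad je_j=\sum_{i=1}^j(-1)^{i-1}e_{j-i}\,p_i .
$$

They compute $e_m$ from scalars $p_1,\dots,p_m$ in $m$ quadratic layers. If $p_i=\operatorname{tr}A^i$ for an $m\times m$ matrix $A$, then $e_m=\det A$. For diagonal $A$, this gives a product of $m$ numbers.

**Fact A.3.** Let $A,B$ be antisymmetric $2m\times2m$ matrices, and put $p_i=\frac12\operatorname{tr}(A^\top B)^i$. Then $e_m=\operatorname{Pf}(A)\operatorname{Pf}(B)$.

*Proof.* By continuity, assume that $A$ is invertible. The polynomial $P(z)=\operatorname{Pf}(A)\operatorname{Pf}(A^{-\top}+zB)$ satisfies $P(0)=1$ and $P(z)^2=\det(I+zA^\top B)$. Taking logarithmic derivatives shows that its coefficients are the $e_j$. Its coefficient of $z^m$ is $\operatorname{Pf}(A)\operatorname{Pf}(B)$. ∎

## B. A Normal Form for Equivariant Networks

### B.1 Contraction programs

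An *array* has finitely many slots. Each slot has a hidden layer and a charge $\chi_i\in\Lambda$. The array has an entry $R(y)$ for every tuple $y$ of neurons from these layers, with repetitions allowed. The group acts by

$$
(gR)(y)=\prod_i d_{y_i}^{\chi_i}\,R(\pi^{-1}y).
$$

The weight space is a list of *input arrays*. A matrix between hidden layers has charges $(1,-1)$. Each column of $W^{(1)}$ and each hidden bias vector has charge $1$. Each row of $W^{(L)}$ has charge $-1$. The entries of $b^{(L)}$ have no slots.

A *contraction* is an expression

$$
R(y)=\sum_z R_1(y,z)\cdots R_j(y,z),\qquad j\ge0.
$$

Every slot of every factor is filled by a *free* variable from $y$ or a *summed* variable from $z$. Variables range independently over their layers, and they may fill any number of slots. The *charge of a variable* is the sum of the charges of the slots that it fills. The contraction is *balanced* if every summed variable has charge zero and every free variable has the charge of its slot in $R$.

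A *$\Lambda$-program* is a sequence of stages, starting with the input arrays. Each array of a later stage is a linear combination of balanced contractions of arrays of the preceding stage. Balanced contractions are $G$-equivariant. Hence the stages of a $\Lambda$-program with at most $r$ factors per contraction are layers of a $G$-network of layer degree $r$.

### B.2 Small memory gives small supports

Given a $G$-network, let $A_t$ be the span of the coordinates of the composite map $\mathcal U\to V_t$. This is a $G$-stable space of polynomials of dimension at most the memory $s$. It lies in the span of the products of at most $r$ elements of $A_{t-1}$, including the empty product.

**Lemma B.1.** Assume (1) with $k\ge2$. Then each $A_t$ is $k$-local, and each charge occurring in $A_t$ is nonzero at no more than $k$ neurons. Consequently, $A_t$ has a basis of pure polynomials with supports of size at most $2k$. If $G=H$, size $k$ suffices.

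*Proof.* The first assertion holds for $A_0$. Assume it for $A_{t-1}$. Then $A_t$ is $rk$-local, and its charges are nonzero at no more than $rk$ neurons. Condition (1) implies $rk<n/2$.

Let $k<j\le rk$. By (3), a constituent of level $j$ has dimension at least $(n/2rk)^j>s$, so it cannot occur in $A_t$. A charge that is nonzero at exactly $j$ neurons has at least $(n/j)^j>s$ images under $H$. If it occurred, all its images would occur, which is impossible. This completes the induction.

If $H_S$ fixes $a$, then the component of $a$ of charge $\chi$ has support $S\cup\{u:\chi(u)\ne0\}$. Such components, with $|S|\le k$, span $A_t$. ∎

**Lemma B.2 (Normal form).** Assume (1) with $k\ge2$. The output of the network is computed by a $\Lambda$-program of the same depth in which:

- each stage has at most $s$ arrays;
- each array has at most $2k$ slots, or at most $k$ if $G=H$;
- each contraction has at most $r$ factors and at most $2k(r+1)$ variables.

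*Proof.* Choose bases and supports $S(a)$ as in Lemma B.1, and order each support. For $A_0$, use the input coordinates. For each later basis element $a$, we construct an array $R_a$ with $R_a(S(a))=a$. The charges of its slots are the values of the charge of $a$.

Suppose that this has been done for $A_{t-1}$. Let $a\in A_t$ be pure of charge $\chi$, with support $S$. Write $a$ as a linear combination of products $b_1\cdots b_j$ of basis elements of $A_{t-1}$, with $j\le r$. Taking the component of charge $\chi$, we may assume that every product has charge $\chi$.

Average this identity over $H_S$, which leaves $a$ unchanged. In the product $\prod_iR_{b_i}(S(b_i))$, replace the neurons in $S$ by free variables and the other neurons by summed variables. The arrays are $H$-equivariant. The average is therefore a constant times the sum over all assignments of distinct neurons outside $S$ to the summed variables. Each summed variable has charge zero, because $\chi$ vanishes outside $S$.

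Remove the distinctness conditions by inclusion–exclusion. Terms that identify two free variables vanish at the tuple $S$, so we omit them. Every other term identifies some summed variables with one another or with free variables. This preserves balance. We obtain the required array $R_a$, using at most $|S|+2kr$ variables per contraction.

At the last stage, apply this construction to a scalar output with $S=\emptyset$. For an output in $\mathcal U$, apply it to one coordinate of each output array, with its natural support. Equivariance under $H$ gives the other coordinates. ∎

### B.3 Patterns

A *pattern* is a contraction of input arrays. Its *degree* is its number of factors. Its *graph* has the variables as vertices and one edge for each factor with two slots.

Substitution expands each array of a program as a formal linear combination of patterns. We identify patterns that differ only by the order of the factors or the names of summed variables. A summed variable that fills no slot is deleted and replaced by the factor $n$.

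**Lemma B.3.** Suppose that every contraction of a $\Lambda$-program has at most $K\ge2$ variables. Then every pattern in these expansions is balanced, and its graph has a tree decomposition with bags of size at most $K$.

*Proof.* Use induction, with the extra requirement that one bag contains all free variables. For a contraction, create a bag containing its variables and join it to the distinguished bags of its factors. Substitution identifies only variables in those distinguished bags, so the result is a tree decomposition. Charges add under substitution, which preserves balance. ∎

## C. Proof of Theorem 3.1

Apply Lemma B.2 to the given $H$-network, and expand its arrays into patterns. From now on, measure charges in the group $\Lambda$ belonging to $G$. The patterns need not be balanced for these charges. Put $D=\deg f<n$.

**Unbalanced output patterns cancel formally.** Fix an output array and a tuple $y$. Patterns are homogeneous polynomials, so the coordinate $f(y)$ is the value of the part of the expansion of degree at most $D$. Write this part as $B+N$, where $B$ contains the patterns that are balanced for the charges of the output array.

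Both $f(y)$ and $B(y)$ are pure of the charge prescribed by that array. The same is therefore true of $N(y)$.

Suppose that $N$ is not formally zero. Among its patterns with nonzero coefficient, choose $P$ with the most summed variables. Each factor has at most one slot in any given layer, and there is at most one free variable in that layer. Thus $P$ has at most $D+1\le n$ variables per layer. Extend $y$ to an injective assignment of its variables, and let $\mu$ be the resulting monomial.

Suppose that a pattern $P'$ of $N$ also produces $\mu$. Its summed variables must cover all neurons of $\mu$ outside $y$. By the choice of $P$, they do so bijectively, and hence $P'=P$. So $\mu$ has nonzero coefficient in $N(y)$. But $P$ is unbalanced and the assignment is injective, so $\mu$ has the wrong charge. This contradiction proves that $N=0$.

**The balanced parts form a program.** Let $R$ be an array of the original program. For $j\le D$ and a tuple $\chi$ of charges, let $R_{j,\chi}$ be the part of its expansion consisting of the patterns that have:

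- degree $j$;
- charge zero at every summed variable;
- charges $\chi$ at the free variables.

Consider one contraction in the definition of $R$. A variable summed inside one of its factors keeps its charge after substitution. The contribution of this contraction to $R_{j,\chi}$ is therefore obtained by replacing each factor $R_i$ by $(R_i)_{j_i,\chi_i}$ and adding over all choices for which $\sum_i j_i=j$ and the contraction is balanced with output charges $\chi$.

The arrays $R_{j,\chi}$ thus form a $\Lambda$-program of the same depth, with at most $r$ factors per contraction. In its last stage, keep the prescribed output charges and add over $j\le D$. Since $N=0$, the result is $f$.

**Memory.** There are at most $n$ choices of $j$ and $(2n)^k$ relevant choices of $\chi$. Each array has at most $n^k$ entries. The memory is at most $sn(2n^2)^k$.

For the last assertion, take $k=\lceil3\log s/\log n\rceil$. Since $n\le s\le2^{\sqrt n}$, we have $3\le k\le4\log s/\log n\le4\sqrt n$. Then $n/(2rk)\ge n^{1/3}$, so (1) holds. Finally, $sn(2n^2)^k\le s^2n^{3k}\le s^{14}$. ∎

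## D. Proof of Theorem 3.2

Under a scaling, the determinant factor in (2) is multiplied by $\prod_vd_v^4\prod_ud_u^{-4}$. The other two factors cancel this multiplier. Permutations preserve each of the three factors. The degree is $4n+8n+8n$.

By Section A.4, an $H$-network computes $\det(W^{(3)\top}W^{(3)})$ from traces, and the two products from power sums. This takes memory $O(n^2)$ and depth $O(n)$.

For the lower bound, let $h$ be the largest even integer with $12h<n$. Take $Q$ from Fact A.2, and put $m=3h$.

### D.1 A monomial of large treewidth

**Lemma D.1.** For an $m\times m$ matrix $X$ of variables, $\det(X)^4$ contains a monomial $\mu$ whose bipartite graph of rows and columns has a $Q$-minor.

*Proof.* Number the half-edges of $Q$ from $1$ to $m$, so that those at each vertex are consecutive. Let $\iota$ exchange the two halves of each edge. With indices modulo $m$, put

$$
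\mu=\prod_{i=1}^m X_{ii}\,X_{i,i+1}\,X_{i,\iota(i)}^2 .
$$

The first two factors form a cycle through all rows and columns. Contract the arc belonging to each vertex of $Q$. The third factors then supply the edges of $Q$.

For a permutation $\pi$, write $X^\pi=\prod_iX_{i,\pi(i)}$. Then $\det(X)^2=E+2F$, where

$$
E=\sum_\pi(X^\pi)^2,\qquad F=\sum_{\{\pi,\pi'\},\ \pi\ne\pi'}\operatorname{sgn}(\pi\pi')\,X^\pi X^{\pi'} .
$$

Hence $\det(X)^4=E^2+4EF+4F^2$. The monomial $\mu$ is not a square. So it does not occur in $E^2$, and its coefficient in $F^2$ is even.

The only term of $E$ that divides $\mu$ is $(X^\iota)^2$. The quotient is an even cycle, which splits into exactly one unordered pair of perfect matchings. Thus $\mu$ has coefficient $\pm1$ in $EF$. Its coefficient in $\det(X)^4$ is $4$ modulo $8$, and so it is nonzero. ∎

### D.2 Restricting the weights

Put $k=\lfloor c_0h/(4r+4)\rfloor$. Suppose that a $G^{>0}$-network computes $f_{\det}$ with memory $s<2^{k+1}$. Since $s\ge n$, we have $k\ge2$. Also $4rk\le n$, so (1) holds.

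By Lemmas B.2 and B.3, $f_{\det}$ is a linear combination of $\mathbb Z$-balanced patterns whose graphs have tree decompositions with bags of size at most $c_0h$. This polynomial identity remains valid at complex weights.

Choose *active* neurons as follows. In hidden layers 2 and 3 they are $1,\dots,m$. In hidden layers 1 and 4 they are $4m$ neurons named $(u,\zeta)$, with $1\le u\le m$ and $\zeta^4=1$. All other hidden neurons are *inactive*.

Set all biases to zero and all entries of $W^{(1)}$ and $W^{(5)}$ to one. Put $W^{(2)}_{u,(u,\zeta)}=\zeta$. Let the entries of $W^{(2)}$ between inactive neurons be one, and let its remaining entries be zero. Finally, put

$$
W^{(3)}=\operatorname{diag}(X,I),\qquad W^{(4)}=W^{(2)\top}.
$$

Then $f_{\det}$ is a nonzero constant times $\det(X)^4$.

Now evaluate one of the balanced patterns. It vanishes if it has a bias factor. Otherwise, in each nonzero term, every connected component is assigned entirely to active neurons or entirely to inactive ones. An inactive component contributes a constant.

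In an active component, the $W^{(2)}$ and $W^{(4)}$ edges force their endpoints to have the same index $u$. Its contribution is therefore a constant times the pattern in $X$ obtained by contracting these edges. The constant contains a factor $\sum_\zeta\zeta^{j}$ for each variable of layer 1 or 4, where $j$ is the number of these edges at that variable. It vanishes unless every such $j$ is divisible by $4$.

By balance, a variable of layer 2 has equally many $W^{(2)}$ and $W^{(3)}$ edges. A variable of layer 3 has equally many $W^{(3)}$ and $W^{(4)}$ edges. So all vertices of a surviving contracted pattern have degree divisible by $4$.

We have written $\det(X)^4$ as a combination of patterns in $X$ with all vertex degrees divisible by $4$. Their graphs are minors of the original graphs. One of them must produce the monomial $\mu$ of Lemma D.1. It has $4m$ edges, and hence at most $m$ non-isolated vertices on each side. Since $\mu$ involves all $m$ rows and all $m$ columns, the assignment producing it is bijective on these vertices.

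This pattern therefore has a $Q$-minor, contradicting Section A.3. Hence $s\ge2^{k+1}\ge2^{cn/r}$. ∎

## E. Proof of Theorem 3.3

### E.1 The polynomial

Name the six inputs $00,01,10,11,\alpha,\beta$. For an input $x$, a neuron $w$ of hidden layer 1, and a neuron $u$ of hidden layer 2, put $Y^x_{uw}=W^{(2)}_{uw}W^{(1)}_{wx}$. Define

$$
q_u=\sum_w(Y^\alpha_{uw})^2,\qquad \lambda_u=\sum_w(Y^\beta_{uw})^2,\qquad \rho_u=\sum_z\big(W^{(4)}_zW^{(3)}_{zu}\big)^2 .
$$

Let $p=(u,v)$ range over the pairs $u<v$ in hidden layer 2, and put $T_p=q_uq_v$. For $i,j\in\{0,1\}$, write $Y=Y^{ij}$ and define

$$
\begin{aligned}
\Phi^{ij}_{pw}&=(Y_{uw}Y_{vw})^{2-i}\,\big(Y_{uw}^2q_v-Y_{vw}^2q_u\big)^j\,T_p^{1-j},\\
N^{ij}_{pw}&=Y_{uw}^2q_v+Y_{vw}^2q_u,\\
C^{ij}_{pp'}&=\sum_w\Phi^{ij}_{pw}\Phi^{ij}_{p'w}\,\big(T_pN^{ij}_{p'w}-N^{ij}_{pw}T_{p'}\big).
\end{aligned}
$$

Each $C^{ij}$ is antisymmetric. Let $\Delta_i$ be the diagonal matrix with entries $T_p^{5-i}(\lambda_uq_v-\lambda_vq_u)$. Set

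$$
M_i=\begin{pmatrix}C^{i0}&\Delta_i\\-\Delta_i&C^{i1}\end{pmatrix},\qquad
f_{\rm Pf}=\operatorname{Pf}(M_0)\operatorname{Pf}(M_1)\prod_u\rho_u^{11(n-1)} .
$$

The matrices have size $n(n-1)$, and their entries have bounded degree. Thus $\deg f_{\rm Pf}=O(n^2)$.

**Proof of part 1.** Permutations and scalings of hidden layers 1 and 3 leave $M_i$ and $\rho_u$ unchanged.

A permutation of hidden layer 2 sends both matrices $M_i$ to $PM_iP^\top$, with the same signed permutation matrix $P$. This matrix permutes the pairs, with a sign in the second copy whenever the order of a pair is reversed. The product of the Pfaffians is multiplied by $\det(P)^2=1$.

Now scale hidden layer 2 by arbitrary nonzero numbers, and write $d_p=d_ud_v$. Every entry of $M_i$ indexed by $p,p'$ is multiplied by $(d_pd_{p'})^{6-i}$. Each neuron lies in $n-1$ pairs, and each pair occurs twice as an index. So $\operatorname{Pf}(M_i)$ is multiplied by $\prod_ud_u^{2(n-1)(6-i)}$. The two Pfaffians together contribute $\prod_ud_u^{22(n-1)}$. The last factor cancels this, because $\rho_u$ is multiplied by $d_u^{-2}$. ∎

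**Proof of part 2.** A bounded number of quadratic $H$-equivariant layers, on arrays with at most five indices, computes $M_0$, $M_1$ and $\rho$. The group $H$ acts on $M_0^\top M_1$ by conjugation. Compute its first $\binom n2$ powers in turn, and store their traces. Fact A.3 gives the product of the Pfaffians. The product $\prod_u\rho_u$ is obtained from power sums. The memory is $O(n^5)$ and the depth is $O(n^2)$. ∎

### E.2 The two weight vectors

Let $\mathcal D$ be the group of the eight signed permutations of $\mathbb R^2$. The polynomial

$$
\varphi_{ij}(a,b)=(ab)^{2-i}(a^2-b^2)^j
$$

transforms under $\mathcal D$ by a character $\theta_{ij}$. The character $\theta_{00}$ is trivial, $\theta_{10}$ is the product of the two signs, $\theta_{01}$ is the sign of the permutation, and $\theta_{11}=\theta_{10}\theta_{01}$. For any two of the three nontrivial characters, some element of $\mathcal D$ has value $-1$ on exactly those two.

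Let $h$ be the largest even integer with $84h+2\le n$, and take $Q$ from Fact A.2. By König's theorem, its edges split into three perfect matchings. Give these the colors $01,10,11$. Add a copy of one matching as *auxiliary edges* of color $00$. These are not counted as edges of $Q$.

For each vertex $x$ of $Q$, reserve two neurons of hidden layer 2, called the *block* of $x$. The other neurons of that layer are *spare*. Give its neurons positive labels $\ell_u$, equal within each block and otherwise distinct. Let $\tau>0$.

Choose signs $\varepsilon_e$ for the edges of $Q$, and put $\varepsilon_e=1$ on auxiliary edges. Define weights $U_\varepsilon$ as follows. All biases and unspecified weights are zero.

1. **Edges.** Let $e=xx'$ have color $ij$, with $x$ on the left side of $Q$. Use one neuron of hidden layer 1 for each $(g,g')\in\mathcal D^2$ with $\theta_{ij}(g)\theta_{ij}(g')=\varepsilon_e$. It has weight $1$ from input $ij$. Its outgoing weights are $g(2,1)$ on block $x$ and $g'(4,2)$ on block $x'$. This takes $32$ neurons, or $64$ for an auxiliary edge. The same set of neurons is used for either sign.

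2. **Blocks.** For a block $\{u,v\}$, use four neurons of hidden layer 1 with outgoing vectors $\pm\mathbf e_u/\sqrt2$ and $\pm\mathbf e_v/\sqrt2$. They have weight $1$ from $\alpha$ and weight $\sqrt{\tau\ell_u}$ from $\beta$. Also use four neurons of hidden layer 3 with these four vectors as incoming weights, and with output weight $1$.

3. **Spare neurons.** One neuron of hidden layer 1 has weight $1$ from $\alpha$ and weight $1$ to every spare neuron. Another has weight $1$ from $\beta$ and weight $\sqrt{\tau\ell_u}$ to each spare neuron $u$. One neuron of hidden layer 3 has weight $1$ from every spare neuron, and output weight $1$.

This uses $84h+2$ neurons of hidden layer 1. At these weights, $q_u=\rho_u=1$ and $\lambda_u=\tau\ell_u$ for every $u$.

Let $U$ have all signs positive. For an edge $e$ of $Q$, let $U^e$ have only $\varepsilon_e$ negative. We keep the weights for all other edges as in $U$. Put $U'=U^{e_0}$ for a fixed edge $e_0$.

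**Proof of part 3.** The matrices $C^{ij}$ do not depend on $\tau$. The entry of $\Delta_i$ at $(u,v)$ is $\tau(\ell_u-\ell_v)$, which vanishes exactly for the $h$ pairs that are blocks.

Let $\bar C^{ij}$ be the submatrix of $C^{ij}$ indexed by the blocks. A term of $\operatorname{Pf}(M_i)$ has degree at most $\binom n2-h$ in $\tau$, with equality exactly when it uses every nonzero entry of $\Delta_i$. The coefficient of this power is therefore

$$
\kappa_i\operatorname{Pf}(\bar C^{i0})\operatorname{Pf}(\bar C^{i1}),
$$

where $\kappa_i\ne0$ does not depend on $\varepsilon$.

Since $\varphi_{ij}(0,0)=0$, the matrix $\bar C^{ij}$ is supported on the matching of color $ij$. For an edge $e=xx'$ of this color, each of its neurons contributes

$$
\theta_{ij}(g)\theta_{ij}(g')\,\varphi_{ij}(2,1)\,\varphi_{ij}(4,2)\,(20-5)
$$

to $\bar C^{ij}_{xx'}$. This entry is thus a fixed positive multiple of $\varepsilon_e$.

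It follows that the leading coefficient of $f_{\rm Pf}(U_\varepsilon)$, as a polynomial in $\tau$, is a fixed nonzero multiple of $\prod_e\varepsilon_e$. For large $\tau$, the values at $U$ and $U'$ have opposite signs. Fix such a $\tau$. ∎

### E.3 Programs with few variables do not detect the negative sign

**Lemma E.1.** A scalar-valued $\mathbb Z/2$-program with at most $c_0h/2$ variables per contraction takes the same value at $U$ and $U'$.

*Proof.* Partition the hidden neurons into *cells*. The neurons used for an edge, auxiliary or not, form a cell that *touches* its two endpoints. In each hidden layer, the neurons used for block $x$ form a cell that touches $x$. Every other neuron is a cell by itself and touches no vertex.

For a tuple $y$ of at most $c_0h/2$ neurons, delete from $Q$ the vertices touched by their cells. Let $B(y)$ be the remaining component with more than $h/2$ vertices. Enlarging $y$ can only shrink $B(y)$.

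Apply $g\in\mathcal D$ to block $x$. Up to a permutation within each cell touching $x$, this multiplies the sign of each incident edge of color $ij$ by $\theta_{ij}(g)$. We can thus move a negative sign between any two edges of $Q$ that meet at $x$. Repeating this along a path gives the following fact.

> $(*)$ If $e,e'$ are edges of $B(y)$, some element of $G^\pm$ maps $U^e$ to $U^{e'}$, preserves every cell, and fixes each neuron of $y$ with sign $+1$.

We claim that every array $R$ of the program, including partially summed contractions, satisfies

$$
R(y)(U)=R(y)(U^e)\qquad\text{for every edge }e\text{ of }B(y). \tag{4}
$$

This holds for input arrays, because $U$ and $U^e$ differ only in weights incident with the cell of $e$. It is preserved by linear combinations. It is also preserved by substituting variables and multiplying arrays, since $B$ shrinks when a tuple grows.

It remains to sum an array $R(y,z)$ over one variable $z$ of charge zero. Fix an edge $e$ of $B(y)$ and a cell $Z$ in the layer of $z$. The component $B(y,z)$ is the same for all $z\in Z$. Choose an edge $e'$ in it. Then

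$$
\sum_{z\in Z}R(y,z)(U)=\sum_{z\in Z}R(y,z)(U^{e'})=\sum_{z\in Z}R(y,z)(U^{e}).
$$

The first equality is (4). The second follows from $(*)$ and equivariance: the group element permutes $Z$, and it introduces no sign because $z$ has charge zero. Adding over the cells proves (4) for the sum.

For a scalar output, $y$ is empty and $B(y)=Q$. ∎

### E.4 Activation layers

**Lemma E.2.** Let $L=4$, $G\in\{G^\pm,G^{>0}\}$, $r\ge3$, $k\ge2$ and $4rk\le n$. Consider a scalar-valued $G$-network with activations, of layer degree $r$ and memory $s<2^{k+1}$. Some $\Lambda$-program with at most $2k(r+1)$ variables per contraction agrees with it at $U$ and $U'$.

*Proof.* Choose a finite subset of $\mathbb R$, closed under negation, that contains all arguments of the activations at $U$ and $U'$. Replace each $\sigma_i$ by its Lagrange interpolant on this set. Equivariance of an activation layer consists of relations $\sigma_{i'}(\pm x)=\pm\sigma_i(x)$, and uniqueness of interpolation preserves these. We may therefore assume that the activations are polynomials, of unrestricted degree.

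Condition (1) holds. We extend the inductions in Lemmas B.1 and B.2 across an activation layer. Let $a\in A_t$ be one of its input coordinates. We first show that $a$ has a support of size at most $3k$.

The orbit of $a$ has at most $2s<\binom n{k+1}$ elements. By Fact A.1, each hidden layer contains a set $Z$ of at least $n-k$ neurons whose alternating group fixes $a$. The space $A_t$ is $k$-local and $|Z|\ge k+2$. So $A_t$ is spanned by vectors that are each fixed by a transposition of $Z$, and antisymmetrization over $\operatorname{Sym}(Z)$ annihilates it. For a transposition $\pi$ of $Z$, the antisymmetrization of $a$ is a nonzero multiple of $a-\pi a$. Hence all of $\operatorname{Sym}(Z)$ fixes $a$.

Next we show that the charges of $a$ vanish on $Z$. For $G^{>0}$, the diagonal subgroup is divisible. Its action by signed permutation matrices is therefore trivial, and the only charge is zero.

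For $G^\pm$, suppose that a charge of $a$ is nonzero somewhere on $Z$. It also vanishes somewhere on $Z$, because it is nonzero at no more than $k$ neurons. The set of charges of $a$ is stable under $\operatorname{Sym}(Z)$. Its span over $\mathbb Z/2$ therefore contains $\mathbf e_u+\mathbf e_v$ for all $u,v\in Z$. The orbit of $a$ under sign flips then has at least $2^{n-k-1}>2s$ elements, a contradiction.

There are three hidden layers, so $a$ has a support $S$ with $|S|\le3k\le rk$. Every polynomial in $a$ has the same support. Thus $A_{t+1}$ is $rk$-local, and its charges are nonzero at no more than $rk$ neurons. These are the two facts used in the induction step of Lemma B.1, which now applies unchanged.

For Lemma B.2, insert one extra stage. Each pure component of each input coordinate $a$ lies in $A_t$ and has support $S$. The averaging construction expresses it as an entry of an array on $S$, using at most $3k+2k$ variables. The activation of $a$ is a linear combination of products of these entries, all on the same set $S$. A second application of the construction gives the arrays for $A_{t+1}$, again with at most $5k$ variables. The number of factors is now unrestricted, but $5k\le2k(r+1)$. ∎

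**Proof of part 4.** Replacing $r$ by $\max(r,3)$ changes only the constant $c$. Put $k=\lfloor c_0h/(4r+4)\rfloor$, and suppose that the memory is less than $2^{k+1}$. As before, $k\ge2$ and $4rk\le n$.

Lemma E.2 gives a $\Lambda$-program that agrees with the network at $U$ and $U'$ and has at most $2k(r+1)\le c_0h/2$ variables per contraction. If $\Lambda=\mathbb Z$, reduce its charges modulo $2$. Lemma E.1 shows that the two values are equal.

Since $h=\Theta(n)$, we have $2^{k+1}\ge2^{cn/r}$ for an absolute constant $c>0$. This completes the proof of Theorem 3.3. ∎
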